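\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathfrak{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\PG}{\mathcal{P}^G}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bern}{\mathrm{Bern}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Local Discriminators:\\ Interpolative Divergences on Tree-Structured\\ Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
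\maketitle

\begin{abstract}
We ask how much is lost when the monolithic discriminator of the Lipschitz-regularized Kullback--Leibler divergence is replaced by discriminators that each read at most $k$ of $n$ discrete variables. The loss is the worst factor by which a minimizer of the local objective misses the best global divergence in a model class. Birmpa and Hall justified localization through infimal subadditivity, for model classes that contain the target. For misspecified classes, we show that every weighted sum of local divergences, including their objective, loses a factor of at least $n/k$. Pooling the discriminators inside one variational objective can do much better. On a Markov chain the optimal pooled loss is $\Theta(\log n/\log k)$ for $k\ge3$, while families aligned with the graph still lose $(n-1)/k$. On an arbitrary tree it lies between $\beta_k$ and $O(k^3\beta_{k-1}\log n)$, where $\beta_k$ is an explicit branching parameter. In particular, on complete binary trees all bounded families lose a factor linear in $n$. The upper bounds need no mixing or positivity, and are uniform in the alphabets and the Lipschitz constant.
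\end{abstract}

\noindent\textbf{Keywords:} generative adversarial networks, Bayesian networks, $(f,\Gamma)$-divergences, infimal subadditivity, model misspecification, lower bounds

\section{Introduction}
\label{sec:intro}

Generative adversarial networks (GANs) \citep{goodfellow} fit a model $P$ to a target $Q$ by minimizing a discrepancy that a discriminator evaluates. With a Lipschitz constraint on the discriminator, the Kullback--Leibler (KL) objective becomes an \emph{interpolative} divergence $\D^L$, the infimal convolution of KL with $L$ times the $1$-Wasserstein distance \citep{dupuis,birrell}.

When $Q$ is a Bayesian network on a known graph $G$, it is natural to use many small discriminators in place of one large one. \citet{ding} supported this practice with subadditivity inequalities for classical divergences. \citet{BH} took up the interpolative case. Their graph-informed GAN (GiGAN) minimizes an average of divergences between child--parent marginals, and their infimal subadditivity theorem compares the infimum of this average with the infimum of the global divergence over a model class $\M$. The theorem is proved when $\M$ is the class of all distributions or the class $\PG$ of all networks on $G$. Both classes contain $Q$, so for $\D^L$ both infima are zero. Birmpa and Hall also name parametric classes as a case of interest, propose enlarged families and additive discriminator classes, and ask how the neighborhoods should be chosen.

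We determine how far these proposals can go for discrete variables on a tree. Call a surrogate objective \emph{$\rho$-accurate} if, for every target $Q\in\PG$ and every finite $\M\subset\PG$, each of its minimizers $\widehat P$ over $\M$ satisfies
\[
\D^L(Q\|\widehat P)\le\rho\,\min_{P\in\M}\D^L(Q\|P).
\]
No weighted sum of interpolative divergences between $k$-variable marginals is $\rho$-accurate with $\rho<n/k$, whatever the families, weights and local Lipschitz constants (Proposition~\ref{prop:gigan}). We therefore add the local discriminators first and apply the variational objective to their sum. Let $\rho_k(G)$ be the best accuracy obtainable in this way, and put
\begin{equation}\label{eq:beta}
\beta_k(G)=\max_{H}\frac{n-(\text{total size of the $k$ largest components of }G-H)}{|H|},
\end{equation}
where $H$ ranges over nonempty connected sets of vertices, and all components are counted if there are fewer than $k$. Our main results, Theorems~\ref{thm:tree} and~\ref{thm:chain}, state that for $3\le k\le n$,
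\[
\beta_k(G)\le\rho_k(G)\le Ck^3\beta_{k-1}(G)\log n\quad\text{on every tree},
\qquad
\rho_k(G)\asymp\frac{\log n}{\log k}\quad\text{on a chain}.
\]
Thus a class of trees admits bounded families with polylogarithmic loss if and only if $\beta_k$ is polylogarithmic on that class for some fixed $k$. Bounded degree is not enough. Even on a chain, a good choice of small families must include sets that are disconnected in the graph.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:var} defines the objectives. Section~\ref{sec:dissect} constructs the operator behind the upper bounds. Section~\ref{sec:main} proves the main results, Section~\ref{sec:action} evaluates them on examples, and Section~\ref{sec:discussion} lists what remains open. Two combinatorial lemmas are proved in the appendix.

\section{Related work}
\label{sec:related}

The closest work concerns subadditivity. \citet{DP} proved it for the squared Hellinger distance on Bayesian networks, and \citet{ding} treated many other discrepancies. For the $1$-Wasserstein distance on a finite space, the constant of Ding et al.\ is twice the diameter divided by the smallest distance, which is $2n$ here. \citet{bartl} obtain Wasserstein estimation rates governed by local dimensions when the kernels are Lipschitz. Our question comes from \citet{BH}: we use the additive classes of their Remark~5.7, with the freedom to change families suggested by their Remark~5.8. We know of no published lower bound on the approximation factor that covers all choices of families, and of no published characterization of that factor in terms of the graph.

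A second strand uses several scales. The multi-period discriminators of \citet{kong} read equally spaced samples of a waveform, as do our families on a chain. In property testing, \citet{ergun} test monotonicity by imitating binary search, and \citet{beneliezer} tests every local property of strings with $O(\log n)$ queries by repairing blocks in nested grids. Our way of charging disagreements to blocks is a coupling analogue of that argument. Those testing results concern a single array, and involve neither relative entropy nor branching.

Several of our tools are classical: nested dissection \citep{george}, KL projection onto a decomposable model \citep{chow,lauritzen}, sequential coupling \citep{marton}, shifted layers and grids \citep{baker,indyk}, polynomial secret sharing \citep{shamir}, and the use of Markov's polynomial inequality against low-degree functions \citep{nisan}. Our contribution is to apply the projection to the intermediate measure of an interpolative divergence, to identify $\beta_k$ as the parameter that controls both sides, and to prove the lower bounds.

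\section{Variational learning with local discriminators}
\label{sec:var}

Throughout, $G$ is a tree on $V=\{1,\dots,n\}$, $n\ge2$, with edges directed away from a root. Connectivity and distance refer to the undirected tree. Each variable takes values in a finite alphabet $\X_i$, and $\X_S=\prod_{i\in S}\X_i$ carries the Hamming metric $d$. This is half the $\ell^1$ distance between the dummy encodings used by \citet{BH}. We write $Q_S$ for a marginal and $W$ for the $1$-Wasserstein distance.

We use two standard facts \citep[Chapter~3]{lauritzen}. First, $P\in\PG$ if and only if $P$ is a product of nonnegative functions of adjacent pairs of variables. In particular, the root is immaterial. Second, if $P\in\PG$ and $Z\subset V$, then given $X_Z$ the restrictions $X_U$ to the components $U$ of $G-Z$ are independent, and the law of $X_U$ depends only on $X_{\partial U}$. Here $\partial U$ is the set of vertices outside $U$ that have a neighbor in $U$.

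\subsection{The interpolative divergence}

For a class $\Gamma$ of functions on $\X=\X_V$, let
\[
\D^\Gamma(Q\|P)=\sup_{\gamma\in\Gamma}\bigl\{E_Q[\gamma]-\log E_P[e^\gamma]\bigr\}.
\]
Fix $L>0$, and write $\D^L$ when $\Gamma=\Lip^L(\X)$ is the class of $L$-Lipschitz functions. None of our bounds depends on $L$. The proximal optimal transport divergence of \citet{baptista}, with KL penalty, cost $d$ and parameter $\varepsilon$, equals $\varepsilon\D^{1/\varepsilon}$, so it is covered as well.

\subsection{Pooled local objectives}

A \emph{design} $\lambda$ assigns a weight $\lambda_S\ge0$ to each nonempty $S\subset V$. Its \emph{families} are the sets of positive weight, and it is \emph{$k$-local} if all of them have at most $k$ elements. Define
\[
\Gamma_\lambda=\Bigl\{\sum_S\gamma_S(x_S):\gamma_S\in\Lip^{L\lambda_S}(\X_S)\Bigr\},
\qquad \D^L_\lambda=\D^{\Gamma_\lambda},
\]
\[
W_\lambda(Q,R)=\sum_S\lambda_S\,W(Q_S,R_S),
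\qquad \|\lambda\|=\max_{i\in V}\sum_{S\ni i}\lambda_S .
\]
We call $\sum_{S\ni i}\lambda_S$ the \emph{load} of $i$. The infimal convolution formula of \citet{dupuis} takes the form
\begin{equation}\label{eq:infconv}
\D^L_\lambda(Q\|P)=\min_R\bigl\{L\,W_\lambda(Q,R)+\KL(R\|P)\bigr\}.
\end{equation}
To check it, insert $\log E_P[e^\gamma]=\max_{R\ll P}\{E_R[\gamma]-\KL(R\|P)\}$. The resulting expression is affine in $\gamma$, and is continuous and convex in $R$ on a compact convex set. Exchange the supremum and minimum by the minimax theorem, and apply Kantorovich--Rubinstein duality to each $S$.

The design with the single weight $\lambda_V=1$ gives $\D^L$. Projecting one optimal coupling onto every family shows that $W_\lambda\le\|\lambda\|W$. Hence
\begin{equation}\label{eq:easy}
\D^L_\lambda\le\max\{1,\|\lambda\|\}\,\D^L .
\end{equation}
For the upper bounds we need designs of small load with $\D^L\le\D^L_\lambda$ on $\PG\times\PG$.

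\section{Dissection operators}
\label{sec:dissect}

\citet{BH} observed that the optimal intermediate measure $R$ in the infimal convolution need not belong to $\PG$. Forcing it into $\PG$ can cost a factor of order $n$, as the following calculation shows.

Take a chain with $n=2h+1$ and $L=1$. Under $Q$, all variables equal one fair bit. Under $P$, the middle variable is $0$ and the two sides carry two independent fair bits, each repeated $h$ times. Overwriting the middle variable of $Q$ by $0$ gives an intermediate measure that shows $\D^1(Q\|P)\le\frac12+\log2$. If instead $R\in\PG$ and $R\ll P$, then the two sides are constant and independent under $R$. One of the patterns $00$ and $11$ then has probability at most $1/4$, so $W(Q,R)\ge h/4$.

We will therefore project $R$ onto a different graph, along which $P$ and $Q$ also factorize.

\begin{definition}
A \emph{dissection} is a sequence $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_h=V$. A \emph{cell} of stage $j$ is a component $U$ of $G-Z_j$ that meets $Z_{j+1}$. Its \emph{new vertices} form the set $A_U=U\cap Z_{j+1}$, and its \emph{block} is $S_U=\partial U\cup A_U$. The \emph{shadow} $J(z)$ of $z\in A_U$ consists of $z$ and the components of $U-A_U$ adjacent to $z$.
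\end{definition}

The sets $A_U$ partition $V$. Every cell $U'\ne V$ is a component of $U-A_U$ for an earlier cell $U$, and then $\partial U'\subset S_U$. For any distribution $R$, let $\Pi R$ be the law obtained by sampling the new vertices stage by stage:
\[
\Pi R(x)=\prod_U R(x_{A_U}\mid x_{\partial U}).
\]
By induction on the stage, the inclusion $\partial U'\subset S_U$ shows that only boundary values of positive $R$-probability occur, and that
\begin{equation}\label{eq:blocks}
(\Pi R)_{S_U}=R_{S_U}\quad\text{for every cell }U.
\end{equation}
The Markov property gives $\Pi P=P$ for $P\in\PG$. Finally, let $T_U(Q,R)$ be the optimal cost of transporting $Q_{S_U}$ to $R_{S_U}$ under the cost function
\[
\sum_{z\in A_U}|J(z)|\,\one\{x_z\ne y_z\}+2|U|\,\one\{x_{\partial U}\ne y_{\partial U}\}.
\]

\begin{proposition}\label{prop:glue}
For $P,Q\in\PG$ and any distribution $R$,
\[
\KL(\Pi R\|P)\le\KL(R\|P),\qquad W(Q,\Pi R)\le\sum_UT_U(Q,R).
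\]
Consequently, if a random dissection and a design $\lambda$ satisfy
\begin{equation}\label{eq:dominate}
E\sum_UT_U(Q,R)\le W_\lambda(Q,R)\quad\text{for all }Q,R,
\end{equation}
then $\D^L(Q\|P)\le\D^L_\lambda(Q\|P)$ for all $P,Q\in\PG$.
\end{proposition}

\begin{proof}
\emph{Entropy.} We may assume $R\ll P$. The product formulas for $\Pi R$ and $P=\Pi P$ show that $R\ll\Pi R\ll P$, and that $\log(\Pi R/P)$ is a sum of functions of single blocks. By \eqref{eq:blocks},
\[
\KL(\Pi R\|P)=E_R\log\frac{\Pi R}{P}=\KL(R\|P)-\KL(R\|\Pi R)\le\KL(R\|P).
\]

\emph{Transport.} For $x,y\in\X_{A_U}$, let $\phi_U(x,y)\le|U|$ be the size of the union of the shadows $J(z)$ with $x_z\ne y_z$. Construct $X\sim\Pi Q=Q$ and $Y\sim\Pi R$ stage by stage, treating the cells of one stage independently given the past. In a cell $U$, couple $Q(\cdot\mid X_{\partial U})$ and $R(\cdot\mid Y_{\partial U})$ optimally for $\phi_U$ if $X_{\partial U}=Y_{\partial U}$, and independently otherwise.

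Suppose that $X_i\ne Y_i$ for some $i\in A_{U'}$, and that $X_z\ne Y_z$ for some $z\in\partial U'$. Then $z\in A_U$ for an earlier cell $U$, and $U'$ lies in a component of $U-A_U$ adjacent to $z$. Hence $J(i)\subset U'\subset J(z)$. Repeating this step, we reach a disagreeing vertex whose cell has an agreeing boundary and whose shadow contains $i$. Therefore
\begin{equation}\label{eq:shadow}
d(X,Y)\le\sum_U\one\{X_{\partial U}=Y_{\partial U}\}\,\phi_U(X_{A_U},Y_{A_U}).
\end{equation}

Fix $U$ and a coupling $\pi$ attaining $T_U(Q,R)$. For a boundary value $e$, put
\[
q_e=Q_{\partial U}(e),\quad r_e=R_{\partial U}(e),\quad M_e=\max\{q_e,r_e\},\quad m_e=\pi(x_{\partial U}=y_{\partial U}=e).
\]
Only values with $q_e,r_e>0$ contribute to \eqref{eq:shadow}. For such $e$, restrict $\pi$ to $\{x_{\partial U}=y_{\partial U}=e\}$ and divide by $M_e$. The marginals of the result are dominated by $Q(\cdot\mid e)$ and $R(\cdot\mid e)$, so adding mass $1-m_e/M_e$ completes it to a coupling of these laws. Since $\Pr(X_{\partial U}=Y_{\partial U}=e)\le M_e$, the mean of the term $U$ in \eqref{eq:shadow} is at most
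\[
E_\pi[\phi_U]+|U|\sum_e(M_e-m_e)\le E_\pi[\phi_U]+2|U|\,\pi(x_{\partial U}\ne y_{\partial U})\le T_U(Q,R).
\]
The first inequality uses $M_e-m_e\le(q_e-m_e)+(r_e-m_e)$.

For the last assertion, let $R$ attain the minimum in \eqref{eq:infconv}. By \eqref{eq:dominate}, some dissection has $W(Q,\Pi R)\le W_\lambda(Q,R)$. Use $\Pi R$ as the intermediate measure for $\D^L$.
\end{proof}

\section{Limits of graph-informed GANs}
\label{sec:main}

We first give a precise definition of the loss and a test that bounds it from below. We then treat pooled objectives on trees and chains, and finally compare them with other local objectives.

\begin{definition}[Localization loss]
Let $\delta(Q,P)$ be a surrogate objective, defined for all finite alphabets. Its \emph{loss} $\rho(\delta)$ is the least $\rho\ge1$ such that
\[
\D^L(Q\|\widehat P)\le\rho\min_{P\in\M}\D^L(Q\|P)
\]
for all finite alphabets, all $Q\in\PG$, all finite nonempty $\M\subset\PG$, and all minimizers $\widehat P$ of $\delta(Q,\cdot)$ over $\M$. If there is no such $\rho$, the loss is $\infty$. We write $\rho_k(G)$ for the infimum of $\rho(\D^L_\lambda)$ over $k$-local designs $\lambda$.
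\end{definition}

If $a\D^L\le\delta\le b\D^L$ on $\PG\times\PG$ with $a>0$, then $\rho(\delta)\le b/a$. A lower bound on the loss therefore also limits every such two-sided comparison. Some restriction on $\M$ is necessary: for $k<n$, the uniform laws on $\{0,1\}^n$ and on its even-parity strings have the same $k$-variable marginals.

Besides $\Gamma_\lambda$, we will consider the class $\Gamma^{(k)}$ of all $L$-Lipschitz functions that are sums of functions of at most $k$ variables. Its summands are unconstrained and may cancel.

\begin{lemma}[Two-model test]\label{lem:test}
Let $(\Gamma,\ell)$ be either $(\Gamma_\lambda,\|\lambda\|)$ or $(\Gamma^{(k)},1)$. Suppose that $Q^0,P^0\in\PG$ and $0<w\le\ell$ satisfy $\sup_{\gamma\in\Gamma}\{E_{Q^0}[\gamma]-E_{P^0}[\gamma]\}<Lw$. Then
\[
\rho(\D^\Gamma)\ge\frac{\ell}{w}\,E_{Q^0}\bigl[d(X,\supp P^0)\bigr].
\]
\end{lemma}

\begin{proof}
Append a bit $\xi$ to the alphabet of one vertex, chosen to have maximal load in the first case. In both cases $L\ell\xi\in\Gamma$. With $s=w/\ell$, put
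\[
Q=Q^0\otimes\Bern(s),\qquad P'=Q^0\otimes\Bern(0),\qquad P''=P^0\otimes\Bern(s).
\]
All three laws belong to $\PG$. The discriminator $L\ell\xi$ gives $\D^\Gamma(Q\|P')\ge Lw$. By Jensen's inequality, $\D^\Gamma(Q\|P'')\le\sup_\Gamma\{E_Q[\gamma]-E_{P''}[\gamma]\}<Lw$, because averaging over $\xi$ preserves the class $\Gamma$. So the surrogate selects $P''$ from $\M=\{P',P''\}$. However, $\D^L(Q\|P')\le LW(Q,P')\le Ls$, while the discriminator $L\,d(\cdot,\supp P^0)$ gives $\D^L(Q\|P'')\ge L\,E_{Q^0}[d(X,\supp P^0)]$.
\end{proof}

We mostly use the following consequence. Suppose that the supports of $P^0$ and $P^1$ are at distance at least $\Delta$, and that $(1-t)P^0+tP^1\in\PG$ for every $t\in[0,1]$. Apply the lemma to this mixture with $w=tw_0$, where $w_0>W_\lambda(P^1,P^0)$ and $t$ is small. Letting $w_0$ decrease, we find that every design of finite loss satisfies
\begin{equation}\label{eq:test}
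\Delta\,\|\lambda\|\le\rho(\D^L_\lambda)\,W_\lambda(P^1,P^0).
\end{equation}
The zero design has infinite loss, so here $\|\lambda\|>0$.

\subsection{Localization loss for Bayesian networks over a tree}

\begin{theorem}\label{thm:tree}
For every tree $G$ on $n$ vertices and every $k\ge3$,
\[
\beta_k(G)\le\rho_k(G)\le B:=5000\,k^3\,\beta_{k-1}(G)\log_2(2n).
\]
Moreover, there is a $k$-local design $\lambda$, depending only on $G$ and $k$, such that $\D^L\le\D^L_\lambda\le B\,\D^L$ on $\PG\times\PG$ for all alphabets and all $L>0$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $H$ attain the maximum in \eqref{eq:beta}, and let $B_1,\dots,B_t$ be the components of $G-H$. If $t\le k$, then $\beta_k(G)=1$ and there is nothing to prove. Otherwise choose distinct elements $a_1,\dots,a_t$ of a finite field. For $\sigma\in\{0,1\}$, let $g$ be uniform among the polynomials of degree at most $k$ whose coefficient of degree $k$ is $\sigma$. Let $P^\sigma$ be the law of
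\[
X_i=g\quad(i\in H),\qquad X_i=g(a_j)\quad(i\in B_j).
\]
If we root $G$ in $H$, each non-root variable is a fixed function of its parent. Hence all mixtures of $P^0$ and $P^1$ belong to $\PG$.

Two distinct polynomials of degree at most $k$ agree at no more than $k$ points. The two supports are therefore at distance at least $\Delta=\beta_k(G)|H|$. On the other hand, any $k$ of the values $g(a_j)$ are independent and uniform, for either $\sigma$. If $|S|\le k$, the two laws thus have the same marginal on $S\setminus H$, and $W(P^1_S,P^0_S)\le|S\cap H|$. It follows that $W_\lambda(P^1,P^0)\le|H|\,\|\lambda\|$ for every $k$-local design, and \eqref{eq:test} gives $\rho_k(G)\ge\beta_k(G)$.

\emph{Upper bound.} Put $p=k-1\ge2$ and $\beta=\beta_p(G)$. Appendix~\ref{app} defines a collection of \emph{good} connected sets. It contains $V$, and each member has at most $p$ boundary vertices. For good $U$, Lemma~\ref{lem:sep} provides a random set $A\subset U$ such that $|A|\le16p$, every component of $U-A$ is good and has size at most $|U|/2$, and
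\begin{equation}\label{eq:spread}
\Pr(v\in A)\le48p^2\beta/|U|\quad\text{for all }v\in U.
\end{equation}
Call the removal of $A$ from $U$ a \emph{round}. Start with $U=V$ and recurse on the components, using fresh randomness each time. By Lemma~\ref{lem:order}, each round can be carried out one vertex at a time so that all intermediate components have at most $p$ boundary vertices. This gives a random dissection whose cells have one new vertex each and whose blocks have at most $p+1=k$ vertices. Since $T_U(Q,R)\le2|U|\,W(Q_{S_U},R_{S_U})$, the $k$-local design
\[
\lambda_S=E\sum_{\text{cells }U:\ S_U=S}2|U|
\]
satisfies \eqref{eq:dominate}.

It remains to bound the load of a vertex $v$. A round $(U,A)$ consists of at most $16p$ cells. Each is contained in $U$ and has its block in $\partial U\cup A$. Hence
\[
\sum_{S\ni v}\lambda_S\le32p\;E\sum_{\text{rounds }(U,A):\ v\in\partial U\cup A}|U|.
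\]
Let $U(v)$ be the set of the round that removes $v$. A round with $v\in\partial U$ has $U\subset U(v)$, and $U$ contains exactly one neighbor of $v$. The sets that contain a given neighbor are nested, with sizes that at least halve each time, and the sets for different neighbors are disjoint. The sum inside the expectation is therefore at most $3|U(v)|$.

The vertex $v$ belongs to the sets of at most $\log_2(2n)$ rounds. Applying \eqref{eq:spread} conditionally in each of them gives $E|U(v)|\le48p^2\beta\log_2(2n)$. Thus $\|\lambda\|\le4608\,p^3\beta\log_2(2n)\le B$. Proposition~\ref{prop:glue} and \eqref{eq:easy} complete the proof.
\end{proof}

Taking infima gives a two-sided counterpart of infimal subadditivity for the pooled objective. It holds for every $\M\subset\PG$, whether or not $\M$ contains the target:
\[
\inf_{P\in\M}\D^L(Q\|P)\le\inf_{P\in\M}\D^L_\lambda(Q\|P)\le B\inf_{P\in\M}\D^L(Q\|P).
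\]

A chain has $\beta_k=1$ for $k\ge2$. The next theorem shows that the logarithm in Theorem~\ref{thm:tree} cannot be removed, and gives the exact order in both parameters.

\begin{theorem}\label{thm:chain}
Let $G$ be the chain $1\to2\to\dots\to n$, let $3\le k\le n$, and put $b=\max\{2,\lfloor k/2\rfloor\}$. Then
\[
\frac{\lfloor\log_2n\rfloor}{\log_2k}\le\rho_k(G)\le8\lceil\log_bn\rceil+1 .
\]
The lower bound needs only alphabets of at most four letters. The upper bound comes from a design whose families are arithmetic progressions.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $I$ and $I'$ be consecutive disjoint intervals, and let $\eta$ be a fair bit. For $\sigma\in\{0,1\}$, let $P^\sigma$ be the law of the string
\begin{equation}\label{eq:flip}
X_i=\eta\ \ (i\in I),\qquad X_i=\eta\oplus\sigma\ \ (i\in I'),\qquad X_i=0\ \ \text{otherwise}.
\end{equation}
All mixtures are Markov chains, and the supports are at distance $\min\{|I|,|I'|\}$. Flipping the bits of either interval carries one law to the other. So \eqref{eq:test}, with $\rho=\rho(\D^L_\lambda)$, gives
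\begin{equation}\label{eq:cut}
\|\lambda\|\min\{|I|,|I'|\}\le\rho\sum_S\lambda_S\min\{|S\cap I|,|S\cap I'|\}.
\end{equation}
Let $m=\lfloor\log_2n\rfloor$ and $N=2^m$. Sum \eqref{eq:cut} over the pairs $(I,I')$ that are the two halves of a dyadic subinterval of $[N]=\{1,\dots,N\}$. The left side becomes $\|\lambda\|Nm/2$. If $|S\cap[N]|=r$, the minima on the right sum to at most $\frac r2\log_2r$. This follows by induction on the dyadic tree from
\[
u\log_2u+v\log_2v+2\min\{u,v\}\le(u+v)\log_2(u+v),
\]
which holds because the binary entropy of $\theta$, in bits, is at least $2\min\{\theta,1-\theta\}$. The right side is thus at most $\frac\rho2\log_2k\sum_S\lambda_S|S\cap[N]|\le\frac\rho2N\|\lambda\|\log_2k$, and $\rho\ge m/\log_2k$.

\emph{Upper bound.} Now let $m=\lceil\log_bn\rceil$, let $u$ be uniform on $\{0,\dots,b^m-1\}$, and put $Y_j=u+b^j\mathbb Z$. Use the dissection $\emptyset\subset Y_m\cap V\subset\dots\subset Y_0\cap V=V$. The set $Y_m\cap V$ has at most one element, and contains a given $z$ with probability at most $1/n$. The first stage therefore contributes at most $\sum_zW(Q_z,R_z)$ to the left side of \eqref{eq:dominate}.

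Each later cell has the form $U=(a,a+b^{j+1})\cap V$ with $0\le j<m$ and $a\in Y_{j+1}$, and its new vertices are $U\cap Y_j$. Here $|U|<b^{j+1}$, the shadows have size less than $2b^j$, and $\Pr(a\in Y_{j+1})=b^{-j-1}$. These cells contribute at most $\sum_{j<m}\sum_{a\in\mathbb Z}\tau_{a,j}$, where $\tau_{a,j}$ is the optimal cost of transporting $Q$ to $R$ under the cost function
\[
2\chi_a+2\chi_{a+b^{j+1}}+\frac2b\sum_{t=1}^{b-1}\chi_{a+tb^j}.
\]
In this formula $\chi_i=\one\{x_i\ne y_i\}$ for $i\in V$, and $\chi_i=0$ otherwise.

Consider the window $F_{a,j}=\{a+tb^j:0\le t<2b\}\cap V$. It contains all sites involved in the $b$ costs $\tau_{a+tb^j,j}$, $0\le t<b$. Each of its sites is an endpoint in one of these costs and an interior site in at most $b-1$ of them. An optimal coupling on the window therefore gives
\[
\sum_{t=0}^{b-1}\tau_{a+tb^j,j}\le4\,W(Q_{F_{a,j}},R_{F_{a,j}}).
\]
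Summing over $a$, we see that \eqref{eq:dominate} holds for the design that gives weight $1$ to each singleton and weight $4/b$ to each nonempty window, counted with multiplicity. A site lies in $2b$ windows for each $j$, so $\|\lambda\|\le8m+1$. This design is $k$-local when $k\ge4$. When $k=3$, give weight $2$ to each nonempty set $\{a,a+2^j,a+2^{j+1}\}\cap V$ in place of the windows. This dominates $\tau_{a,j}$ directly and has load at most $6m+1$. Proposition~\ref{prop:glue} and \eqref{eq:easy} finish the proof.
\end{proof}

\begin{remark}[Scope of the lower bounds]
Lemma~\ref{lem:test} uses only two properties of the objective. It is at most $E_Q[\gamma]-E_P[\gamma]$, and it equals $E_Q[\gamma]$ when $\gamma$ vanishes $P$-almost surely. The lower bounds of both theorems therefore also hold if the global and local objectives are those of any $(f,\Gamma)$-divergence of \citet{birrell}, or of an integral probability metric. For KL, zero probabilities are inessential. The divergences are continuous in $(Q,P)$ and the surrogate's preference is strict, so small perturbations make all conditional probability tables positive.
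\end{remark}

\subsection{Other local objectives}

The design in Theorem~\ref{thm:chain} differs from GiGAN in two ways: it pools the discriminators, and its families are disconnected. Neither change suffices alone.

\begin{proposition}\label{prop:gigan}
Let $1\le k\le n$.
\begin{enumerate}
\item[(a)] On any tree, every objective $\delta(Q,P)=\sum_{1\le|S|\le k}w_S\,\D^{L_S}(Q_S\|P_S)$ with $w_S\ge0$ and $L_S>0$ has $\rho(\delta)\ge n/k$.
\item[(b)] On a chain, every $k$-local design whose families are intervals has $\rho(\D^L_\lambda)\ge(n-1)/k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We may assume that $w=\sum_Sw_S>0$. Some vertex $i$ has $\sum_{S\ni i}w_S\le kw/n$. Under $P^{a,a'}$, let all variables carry one common $\Bern(a)$ bit, and let $X_i$ also carry an independent $\Bern(a')$ bit. Take $Q=P^{1/2,1/2}$ and $\M=\{P^{a,1/2},P^{1/2,a'}\}$. Each log-likelihood ratio, global or marginal, can be written as a function of one site. When $a$ and $a'$ are close to $1/2$, its Lipschitz constant is less than $L$ and less than every $L_S$. All the interpolative divergences then equal the corresponding KL divergences.

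Write $\kappa(a)=\KL(\Bern(1/2)\|\Bern(a))$. The two models have global divergences $\kappa(a)$ and $\kappa(a')$. Their surrogate values are $w\kappa(a)$ and at most $(k/n)w\kappa(a')$. For any $0<r<n/k$, choose $\kappa(a')=r\kappa(a)>0$. The surrogate selects the second model, so $\rho(\delta)\ge r$.

(b) Sum \eqref{eq:cut} over $I=\{1,\dots,c\}$ and $I'=\{c+1,\dots,n\}$, $1\le c<n$. For an interval $S$ the minima sum to $\lfloor|S|^2/4\rfloor\le k|S|/4$. Hence $\|\lambda\|\lfloor n^2/4\rfloor\le\rho\,kn\|\lambda\|/4$.
\end{proof}

Both parts cover the enlarged ancestor families of \citet{BH}. In the other direction, one might constrain only the sum of the local discriminators and hope to gain from cancellation. For fixed $k$, our lower bounds survive up to a constant factor.

\begin{proposition}\label{prop:cancel}
Let $k\ge2$. On every tree, $\rho(\D^{\Gamma^{(k)}})\ge\beta_k(G)/2$. On a chain,
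\[
\rho(\D^{\Gamma^{(k)}})\ge\frac{\lfloor\log_2n\rfloor}{2(k-1)^2}.
\]
\end{proposition}

\begin{proof}
Let $\gamma\in\Gamma^{(k)}$. For a tree, take $H$, $P^0$ and $P^1$ from the proof of Theorem~\ref{thm:tree}. Freezing the coordinates in $H$ changes $\gamma$ by at most $L|H|$, and the frozen function has the same mean under $P^0$ and $P^1$. Hence $E_{P^1}[\gamma]-E_{P^0}[\gamma]\le2L|H|$. Apply Lemma~\ref{lem:test} with $Q^0=(1-t)P^0+tP^1$ and $t$ small.

For a chain, let $m=\lfloor\log_2n\rfloor$ and $N=2^m$. For each of the $N-1$ dyadic intervals $K\subset[N]$ with $|K|\ge2$, take an independent string \eqref{eq:flip} on the halves of $K$, with $\sigma_K\sim\Bern(t)$. Let $X_i$ list the $i$th bits of all these strings. The resulting law $P_t$ is a Markov chain.

If $|S|\le k$, then at most $k-1$ intervals $K$ have both halves meeting $S$. The strings of the other intervals have $S$-marginals that do not depend on $t$. So $t\mapsto E_{P_t}[\gamma]$ is a polynomial of degree at most $k-1$, and its oscillation on $[0,1]$ is at most $LN$. Markov's inequality states that a polynomial of degree $r$ with oscillation $M$ on $[0,1]$ has derivative at most $r^2M$ in absolute value there. Hence
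\[
E_{P_t}[\gamma]-E_{P_0}[\gamma]\le(k-1)^2LNt.
\]
When $\sigma_K=1$, the sample is at distance at least $|K|/2$ from $\supp P_0$. Summing over the events that exactly one $\sigma_K$ equals $1$ gives
\[
E_{P_t}[d(X,\supp P_0)]\ge t(1-t)^{N-2}\,Nm/2 .
\]
Apply Lemma~\ref{lem:test} to the pair $(P_t,P_0)$ with $w=(1+t)(k-1)^2Nt$, and let $t\to0$.
\end{proof}

\section{The branching parameter in action}
\label{sec:action}

We evaluate Theorem~\ref{thm:tree} on three classes of trees.

\paragraph{Complete binary trees.} Let $n\ge8k$, and let $t$ be the power of two with $2k\le t<4k$. Removing the top $t-1$ vertices leaves $t$ components of equal size. Hence $\rho_k(G)\ge n/(8k)$. The alphabets in this lower bound depend only on $k$. Although child--parent families have two elements and all degrees are at most three, no bounded families achieve sublinear loss.

\paragraph{Spiders.} Join $t\ge4$ paths of equal length to a central vertex. Taking $H$ to be the center gives $\beta_{t-1}\ge n/t$. For any connected $H$, each component of $G-H$ contains a leaf of $G$, so $\beta_t=1$. Therefore
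\[
\rho_{t-1}(G)\ge n/t,\qquad \rho_{t+1}(G)=O(t^3\log n).
\]
For fixed $t$, two more inputs per discriminator reduce the loss from linear to logarithmic.

\paragraph{Combs.} Take $m\ge2k$ paths of $h$ vertices each, and join their first vertices in a spine, so that $n=mh$. Taking $H$ to be the spine gives $\beta_k\ge h/2$. A connected set that misses the spine leaves at most two components. If it contains $j\ge1$ spine vertices, everything outside the corresponding $j$ paths lies in at most two components. Thus $\beta_{k-1}\le\beta_2\le h$, and
\[
h/2\le\rho_k(G)=O(k^3h\log n).
\]
For fixed $k\ge3$, every rate $n^{\theta+o(1)}$ with $0\le\theta\le1$ is therefore the optimal loss of some sequence of trees of maximum degree three.

\section{Discussion}
\label{sec:discussion}

Under misspecification, minimizing an average of family-level interpolative divergences can miss the global optimum by a factor linear in the number of variables. Pooled discriminators on well-chosen families reduce this factor to a logarithm when the tree branches little, and Theorem~\ref{thm:tree} shows that branching is the only further obstruction. The failure of the intermediate measure to factorize, which motivated infimal subadditivity, can be overcome by projecting that measure along a random dissection.

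Some gaps remain. On general trees our bounds differ by one in the index of $\beta$ and by a factor $O(k^3\log n)$. They do not decide the case of a spider with exactly $k$ legs. On chains, we have not found the optimal dependence on $k$ for the larger class $\Gamma^{(k)}$. The upper bounds use a projection identity of KL, and we do not claim them for other $f$, such as Jensen--Shannon. Finally, all our results concern population objectives, finite alphabets and models that factorize on a tree. The sample cost of the pooled objective, and the right parameter for graphs with colliders, are open.

\appendix

\section{Supporting lemmas on trees}
\label{app}

We prove the two lemmas used in Theorem~\ref{thm:tree}. Fix $p\ge2$ and write $\beta=\beta_p(G)$. Root $G$ at a centroid, and let $G_v$ consist of $v$ and its descendants. Then $|G_v|\le n/2$ for every $v$ other than the root. Call a nonempty connected set $U$ \emph{good} if
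\[
|\partial U|\le p\qquad\text{and}\qquad|G_z|\ge\frac{|U|}{3p}\quad\text{for all }z\in\partial U.
\]
The set $V$ is good. Since $G$ has no cycles, the vertices of $\partial U$ are leaves of the subtree $U\cup\partial U$.

\begin{lemma}\label{lem:sep}
For every good $U$ there is a random set $A\subset U$ such that $|A|\le16p$, every component of $U-A$ is good and has at most $|U|/2$ vertices, and $\Pr(v\in A)\le48p^2\beta/|U|$ for every $v$.
\end{lemma}

\begin{proof}
\emph{A deterministic separator.} Put $s=|U|/(3p)$. While at least $s$ vertices of $U$ remain, choose a lowest remaining vertex that has at least $s$ remaining descendants, itself included. Mark it and delete those descendants. Between $1$ and $3p$ vertices are marked. Each marked $z$ has $|G_z|\ge s$, and every connected subset of $U$ without a mark has fewer than $s$ vertices.

Let $C\subset U\cup\partial U$ be the smallest subtree that contains the marked vertices and $\partial U$. A vertex on a path is an ancestor of, or equal to, one of the ends of that path. Hence
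\begin{equation}\label{eq:heavy}
|G_v|\ge s\quad\text{for all }v\in C.
\end{equation}
Let $Z$ consist of the marked vertices, the vertices of $\partial U$, and the vertices of degree at least three in $C$. There are at most $4p$ vertices of the first two kinds, and they include all leaves of $C$. So $|Z|<8p$, and $Z$ cuts $C$ into fewer than $8p$ paths.

\emph{Randomizing it.} The sets
\[
A_r=\{v\in C\cap U:\dist(v,Z)=r\},\qquad r=0,1,\dots,
\]
are disjoint, and each has at most $16p$ elements. Let $A=A_r$, where $r$ is uniform among the integers with $0\le r<s/(16p\beta)$. Then $\Pr(v\in A)\le16p\beta/s=48p^2\beta/|U|$.

\emph{The components.} Let $U'$ be a component of $U-A$. Its boundary lies in $A\cup\partial U\subset C$, so \eqref{eq:heavy} gives the second condition for $U'$ to be good. We must show that $|\partial U'|\le p$ and $|U'|\le|U|/2$.

Suppose first that $U'$ misses $Z$. Then $|U'|<s$. Also $|\partial U'|\le2$, since the paths joining three boundary vertices would meet at a vertex of $U'$ that has degree at least three in $C$.

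Suppose now that $U'$ meets $Z$, and let $H=U'\cap C$. This set is connected, meets $Z$ and avoids $A_r$. All its vertices are therefore at distance less than $r$ from $Z$, and $|H|\le16pr<s/\beta$. By \eqref{eq:beta},
\begin{equation}\label{eq:light}
\text{$H$ and all but the $p$ largest components of $G-H$ have fewer than $s$ vertices in total.}
\end{equation}
Each component $K$ of $G-H$ contains exactly one neighbor $y$ of $H$. There are two cases.
\begin{itemize}
\item If $y\notin C$, then $K$ misses $C$, because $C$ is connected and contains $H$. So $K$ contains no mark and no vertex of $A\cup\partial U$. It follows that $K\subset U'$ and $|K|<s$.
\item If $y\in C$, then $y\notin U'$, so $y\in\partial U'$ and $K$ misses $U'$. In this case $|K|\ge s$. Indeed, if $y$ is a child of a vertex of $H$, then $K=G_y$ and \eqref{eq:heavy} applies. Otherwise $y$ is the parent of the top vertex $v$ of $H$, and $|K|=n-|G_v|\ge n/2\ge s$.
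\end{itemize}
The vertices of $\partial U'$ correspond to the components of the second kind, and by \eqref{eq:light} there are at most $p$ of these. The set $U'$ is the union of $H$ and the components of the first kind, so \eqref{eq:light} gives $|U'|<s+ps\le|U|/2$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $U$ be connected with $|\partial U|\le p$, and let $\emptyset\ne A\subset U$. Suppose that every component of $U-A$ has at most $p$ boundary vertices. Then there is $z\in A$ such that every component of $U-z$ has at most $p$ boundary vertices.
\end{lemma}

\begin{proof}
The boundary of a component of $U-z$ lies in $\partial U\cup\{z\}$. If $|\partial U|<p$, any $z\in A$ will do. Suppose that $|\partial U|=p$. If the subtree spanned by $\partial U$ missed $A$, one component of $U-A$ would be adjacent to all of $\partial U$. That component is also adjacent to a vertex of $A$, contrary to the hypothesis. So some $z\in A$ lies on the path between two vertices of $\partial U$. No component of $U-z$ is adjacent to both of them, which proves the claim.
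\end{proof}

Each component $U'$ of $U-z$ that meets $A$ satisfies the same hypotheses with $A\cap U'$. Repeated use of Lemma~\ref{lem:order} therefore removes all of $A$, one vertex at a time, as required in the proof of Theorem~\ref{thm:tree}.

\end{document}
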